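# Surveillance Evasion Until the First Escape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an Evader who repeatedly tries to leave a convex domain under an unknown surveillance intensity $\lambda K$, where $K$ has Hölder smoothness $\beta$ and $\lambda$ is large. We ask how many attempts the first escape takes, relative to an Evader who knows $K$. If capture sites are observed, the minimax ratio is at most $1+(C_*+o(1))\lambda^{-\beta}\log^{1+\beta}\lambda$, with an explicit constant that is attained on a ball. If they are not observed, the ratio is $\exp(\Theta(\lambda^\theta))$, where $\theta=(2-\beta)/(2+\beta)$ for $\beta\le1$ and $\theta=1/(2\beta+1)$ for $\beta\ge1$. When sites are lost only near the boundary, we find three regimes and locate the thresholds between them.

## 1 INTRODUCTION

Reinforcement learning is usually judged by its long-run regret. In some path-planning tasks, however, one success is enough and success is rare. A sequence of cheap vehicles might be sent across a well-defended region until one gets through. All learning must then be done from failures.

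We study this situation in the model of Qi, Bindel, and Vladimirsky (2023). An Evader (E) makes repeated attempts to leave a domain, is captured at an unknown location-dependent rate, and sees where each capture occurred. Those authors introduced confidence-bound planners for this model and tested them numerically, leaving guarantees in the continuous setting open. They also attributed the poor performance of a model-free planner to its use of only the outcome of each episode.

Our question is how many extra attempts ignorance costs before the first escape, and how this depends on seeing the capture sites. With the sites, learning turns out to be asymptotically free. Many Evaders come close to the boundary before any crosses it, and continuity predicts the rest of the route. Without the sites, E must guess the shape of the optimal route, and the cost is a stretched-exponential factor.

Section 2 sets up the problem with known intensity. Section 3 defines the performance metric, states our results, and reviews related work. We describe the algorithms in section 4 and the matching worst-case examples in section 5. Section 6 lists open questions. All proofs are in Supplementary Materials.

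## 2 HEAVY SURVEILLANCE WITH KNOWN INTENSITY

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex, and let $x_0$ be an interior point. All paths have unit speed and finite length. A *route* starts at $x_0$ and ends on first reaching $\partial\Omega$. Under intensity $\lambda K$, E survives a path $\gamma$ with probability $e^{-\lambda J_K(\gamma)}$, where $J_K(\gamma)=\int K(\gamma(t))\,dt$.

Let $D_K(x)$ be the minimum of $J_K$ over paths in $\mathbb R^d$ from $x_0$ to $x$. It solves the Eikonal equation $|\nabla D_K|=K$ away from $x_0$. Put
$$u_K=\min_{\partial\Omega}D_K,\qquad p_K=e^{-\lambda u_K}.$$
An informed E repeats an optimal route and needs $1/p_K$ attempts on average.

Fix $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. Fix also $0<K_-<K_+$ and $L,L'>0$. The class $\mathcal K$ consists of all $K:\mathbb R^d\to[K_-,K_+]$ such that, in operator norm,
$$\|\nabla^jK\|\le L'\quad(1\le j\le k),\qquad \|\nabla^kK(x)-\nabla^kK(y)\|\le c_\beta L|x-y|^\alpha .$$
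Here $c_\beta=\beta(\beta-1)\cdots(\beta-k+1)$, with $c_\beta=1$ if $k=0$. With this normalization, the degree-$k$ Taylor polynomial at $y$ satisfies
$$|K(x)-T_yK(x)|\le L|x-y|^\beta. \tag{1}$$
We also have $|K(x)-K(y)|\le L_0|x-y|^\mu$, where $\mu=\min(\beta,1)$ and $L_0=\max(L,L')$.

Optimal routes have smoothness $\sigma$ (Lemma 3), which determines the exponent $\theta$:
$$\sigma=\begin{cases}2/(2-\beta),&\beta\le1,\\ \beta+1,&\beta\ge1,\end{cases}\qquad \theta=\frac1{2\sigma-1},\qquad \ell=\lambda^{-\theta}.$$
Throughout, $\lambda$ is sufficiently large. Positive constants $c,C$ depend only on $\Omega$, $x_0$ and the parameters of $\mathcal K$.

## 3 FIRST ESCAPE WITH UNKNOWN $K(x)$

Now suppose E knows only $\lambda$ and that $K\in\mathcal K$. A possibly randomized policy selects the route $\gamma_t$ of episode $t$ from earlier observations. E always learns whether a capture occurred. Its time and site are *reported* only if the site is farther than $r$ from $\partial\Omega$. The model of Qi et al. is $r=0$. When $r$ equals the inradius $r_\Omega$, no site is ever reported.

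Let $\tau$ be the first episode without capture. We define the *overhead*
$$\mathcal R(\lambda,r)=\inf_{\text{policies}}\ \sup_{K\in\mathcal K}\ p_K\,\mathbb E_K\tau .$$
If $\mathbb E_K\tau<\infty$, then $\mathbb E_K\sum_{t\le\tau}e^{-\lambda J_K(\gamma_t)}=\mathbb P_K(\tau<\infty)=1$. Hence
$$p_K\mathbb E_K\tau-1=\mathbb E_K\sum_{t\le\tau}\bigl(p_K-e^{-\lambda J_K(\gamma_t)}\bigr). \tag{2}$$
Each summand lies in $[0,p_K]$ and is the excess risk of an episode in the sense of Qi et al. Thus $\mathcal R-1$ is also the minimax regret accumulated up to the first escape.

**Theorem 1.** *As $\lambda\to\infty$,*
$$\mathcal R(\lambda,0)\le1+(C_*+o(1))\frac{\log^{1+\beta}\lambda}{\lambda^\beta},\qquad C_*=\frac{2L}{1+\beta}\Bigl(\frac{d-1+2\beta}{K_-}\Bigr)^{1+\beta}.$$
*Equality holds when $\Omega$ is the unit ball and $x_0$ is its center.*

**Theorem 2.** *Let $0\le r\le r_\Omega$ and $\rho=r+\lambda^{-1}\log\lambda$. Uniformly in $r$,*
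$$\log\mathcal R(\lambda,r)\le C\min\{\lambda\rho^{1+\beta},\ \log\lambda+\rho\lambda^\theta\}.$$
*For the unit ball with $x_0$ at its center, the reverse inequality holds with $c$ in place of $C$. For every $\Omega$ and $x_0$, we have $c\lambda^\theta\le\log\mathcal R(\lambda,r_\Omega)\le C\lambda^\theta$.*

For example, a Lipschitz intensity on the unit disk gives:

| Width of the unreported layer | Overhead |
|---|---|
| $r=0$ | $1+(9L/K_-^2+o(1))\lambda^{-1}\log^2\lambda$ |
| $r\ll\lambda^{-1/2}$, and only then | $1+o(1)$ |
| $(\lambda^{-1}\log\lambda)^{1/2}\le r\le\lambda^{-1/3}\log\lambda$ | $\lambda^{\Theta(1)}$ |
| $r\ge\lambda^{-1/3}\log\lambda$ | $\exp(\Theta(r\lambda^{1/3}))$ |

### 3.1 Prior work: learning from failures on graphs

The closest discrete model is the combinatorial cascading bandit of Kveton et al. (2015), in which the learner sees the first failed edge of its path. Wang and Chen (2017) and Sharon and Zhang (2026) give later regret analyses. These works treat finitely many edges with unrelated parameters. The guarantees of Kveton et al., for instance, include an additive term proportional to the number of edges. Theorem 1 requires a total regret that tends to zero, and so must use spatial correlations.

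Grant and Szechtman (2021) study regret for Poisson observations on a continuum, without capture or path planning. Black hole search (Dobrev et al., 2006) counts the agents needed to locate a lethal node of a network. We know of no earlier bounds on the first-escape time in the continuous model.

## 4 MARCHING METHODS ON $\Omega$

### 4.1 Probing the intensity in Fast Marching order

Let $I$ be an arc of a route, with length $|I|\le1/\lambda$. Suppose all captures up to the end of $I$ are reported. A *probe of size $N$* repeats the route until $N$ Evaders have entered $I$. If a fraction $\phi$ of them is captured on $I$, it returns $-\log(1-\phi)/(\lambda|I|)$, clipped to $[K_-,K_+]$.

The derivative of $\kappa\mapsto1-e^{-\lambda|I|\kappa}$ is at least $c\lambda|I|$ on $[K_-,K_+]$. Hoeffding's inequality therefore gives
$$\mathbb P\bigl(\,\bigl|\text{output}-J_K(I)/|I|\bigr|>\epsilon\bigr)\le2\exp\bigl(-cN(\lambda|I|\epsilon)^2\bigr). \tag{3}$$

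We probe points in order of increasing cost, as in the Fast Marching Method (Sethian, 1996), using a pessimistic estimate $\hat K$. Growing a known region outward is also the idea of Lim and Auer (2012), and Sui et al. (2015) use pessimistic Lipschitz envelopes. Our parameters are
$$\eta=\lambda^{-\beta-2},\qquad h=(\eta/4L_0)^{1/\mu},\qquad N=\lceil(h\eta)^{-2}\rceil,\qquad s=A\rho,\qquad S=4sK_+/K_- .$$
Here $A=2+(\nu+\beta+1)/K_-$ and $\nu=(\beta+2)(2+(d+2)/\mu)$, so that $h^{-d}N\le C\lambda^\nu$. Until stated otherwise, assume $S<\operatorname{dist}(x_0,\partial\Omega)$.

> **Algorithm 1. Alg-M: pessimistic marching**
>
> Set $U=\emptyset$ and $\hat K\equiv K_+$. Repeat:
> 1. Choose $x$ minimizing $D_{\hat K}$ over $\mathbb R^d\setminus U$. If $\operatorname{dist}(x,\partial\Omega)\le s$, stop.
> 2. Form a route from a $\hat K$-optimal path to $x$ and a straight segment from $x$ to $\partial\Omega$.
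> 3. Probe the first $h$ units of this segment with size $N$, obtaining $\tilde K_x$.
> 4. Add the open ball $B(x,h)$ to $U$. Replace $\hat K$ by $\min\{\hat K,\ \tilde K_x+\eta+L_0|\cdot-x|^\mu\}$.

### 4.2 Crossing the unexplored layer

Call $K'\in\mathcal K$ *consistent* if $|K'(x)-\tilde K_x|\le\eta$ at all points probed so far. Let $V$ be the consistent set when Alg-M stops. A *candidate* is an optimal route for some member of $V$. Its *tail* is its last $S$ units of length, and its *head* is the rest. We use three ways to finish. In the first two, E repeats a straight route if $V$ is empty.

**Alg-P (plug-in).** Repeat any one candidate.

**Alg-T (Taylor extrapolation, for $r=0$).** Fix $\varepsilon\in(0,1)$ and put $w=(d-1+2\beta+\varepsilon)\rho/K_-$. Our choice of $A$ ensures $w+\rho\le S$.

1. Let $Z$ be the set of points lying on a candidate with remaining length in $[w,S]$. Choose a maximal $1/\lambda$-separated subset $Z_0\subset Z$.
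2. For each $z\in Z_0$, take such a candidate and probe its arc of length $1/\lambda$ starting at $z$, with size $\lceil\lambda^{2\beta}\log^2\lambda\rceil$.
3. Choose $K'\in V$ whose averages on these arcs are within $\lambda^{-\beta}$ of the outputs. If there is none, choose any $K'\in V$.
4. For a candidate $\gamma$, let $z$ be its point with remaining length $w$. Define $\tilde J(\gamma)$ by integrating $K'$ before $z$ and $T_zK'$ after $z$. Repeat a candidate that minimizes $\tilde J$ to within $\eta$.

**Alg-L (library).** Consider all terminal arcs $\gamma$, of length at most $S$, of optimal routes for members of $\mathcal K$. The *code* of such an arc lists:

- its length and endpoints, rounded to multiples of $1/\lambda$;
- its derivatives $\gamma^{(j)}$, $0\le j<\sigma$, at times $0,\ell,2\ell,\dots$, rounded to multiples of $\ell^{\sigma-j}$.

Let $\Gamma$ contain one arc for each code that occurs. In every episode, draw an arc uniformly from $\Gamma$. Follow a $\hat K$-optimal path to its start and then the arc itself, stopping on reaching $\partial\Omega$.

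The rounding of derivatives is the covering method of Kolmogorov and Tikhomirov (1959). Precomputed path sets are also familiar in robotics (Green and Kelly, 2007).

## 5 WORST-CASE EXAMPLES

Let $\Omega$ be the unit ball and $x_0=0$. Fix a smooth radial function $\varphi:\mathbb R^d\to[0,1]$, equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Below, $c_0$ is a small constant.

**Example 1: an exit hidden by scarce data.** Take $r=0$ and fix $\varepsilon\in(0,1)$. Put $w=(d-1+2\beta-\varepsilon)\rho/K_-$ and $b=w\log\lambda$. Choose $5b$-separated points $\omega_1,\dots,\omega_n\in\partial\Omega$ with $n\ge cb^{1-d}$.

Let $\psi$ be compactly supported, with $\psi(t)=t_+^\beta$ for $t\le1$ and Hölder seminorm $[\psi^{(k)}]_\alpha\le(1+\varepsilon)c_\beta$. With $\kappa=K_-+Lw^\beta\|\psi\|_\infty$, set
$$K_j(x)=\kappa+(1-\varepsilon)Lw^\beta\,\psi\Bigl(\frac{|x|-1+w}{w}\Bigr)\Bigl[1-2\varphi\Bigl(\frac{x-\omega_j}{b}\Bigr)\Bigr].$$
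Define $K_0$ by omitting the square bracket.

**Example 2: an exit hidden by missing reports.** Put $w=r/4$ and $\kappa=(K_-+K_+)/2$. Choose $7w$-separated points $\omega_1,\dots,\omega_n\in\partial\Omega$ with $n\ge cw^{1-d}$, and set
$$K_j(x)=\kappa-c_0w^\beta\varphi\bigl((x-\omega_j)/w\bigr).$$

**Example 3: hidden turns.** Keep $w$ and $\kappa$ from Example 2. Place $m=\lfloor w/\ell\rfloor$ disjoint shells $r_i<|x|<r_i+\ell$ in $1-w\le|x|\le1$. Let $b=\ell^\sigma$ if $\beta\le1$ and $b=\ell$ otherwise, and put $a=c_0b\,\ell^{\sigma-1}$. For each shell, choose $\xi_i$ among the $4d$ angular functions
$$\pm\sin\frac{x\cdot e_j}{b|x|},\qquad\pm\cos\frac{x\cdot e_j}{b|x|},\qquad 1\le j\le d .$$
Let $\chi$ be smooth, supported in $(0,1)$, and equal to $1$ on $[1/4,3/4]$. Set
$$v_\xi(x)=|x|+a\sum_{i=1}^m\chi\Bigl(\frac{|x|-r_i}{\ell}\Bigr)\xi_i(x),\qquad K_\xi=\kappa|\nabla v_\xi|,\qquad K_\xi(0)=\kappa .$$
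All exits are equally good here, but the optimal routes make an unknown turn in every shell.

## 6 CONCLUSIONS

Under heavy surveillance, capture sites let E escape asymptotically as fast as if $K$ were known. Without them, the overhead is stretched-exponential, with an exponent that depends on smoothness but not on dimension.

Our results are asymptotic, and the algorithms were designed for analysis. Alg-M needs polynomially many Eikonal solves in $\lambda$, but we make no efficiency claim for the finishing rules. For $r<r_\Omega$ our lower bounds use the ball, where many exits compete. It would be interesting to find the overhead near an intensity with a single nondegenerate optimal route. Other open questions are the leading constant in $\log\mathcal R(\lambda,r_\Omega)$ and whether an optimistic planner can also achieve overhead $1+o(1)$.

# Supplementary Materials

## A PROOF OF UPPER BOUNDS

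In the analysis, all probes run to completion even if an escape occurs. This can only increase our bounds. All $o(\cdot)$ terms are uniform in $K$.

### A.1 Alg-M

**Lemma 1.** *The true $K$ belongs to $V$ except with probability $e^{-c\lambda^2}$. The expected number of episodes in Alg-M is at most $C\lambda^{-\beta-1}/p_K$. At termination, every $K\in V$ satisfies:*

*(i) $K\le\hat K$ everywhere, and $\hat K\le K+3\eta$ on $U$;*

*(ii) the set $\Sigma_K=\{D_K\le u_K-2K_+s\}$ lies in $U$, and $D_{\hat K}\le D_K+C\eta$ on $\Sigma_K$.*

*Proof.* The path to the point $x$ chosen in step 1 lies in $U$ except for its endpoint, because $D_{\hat K}$ strictly increases along it. By induction, $U$ lies in $\Omega$ and its points are farther than $s-h>r$ from $\partial\Omega$. So all captures needed by the probes are reported.

The probed points are $h$-separated, so there are at most $Ch^{-d}$ of them. The average of $K$ on each probed arc is within $\eta/4$ of $K(x)$. The probability claim follows from (3), with $\epsilon=\eta/2$, and a union bound.

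Consider any iteration and any $K$ consistent so far. Property (i) follows from step 4 and $L_0h^\mu=\eta/4$. Let $\hat t$ and $t_K$ be the minima of $D_{\hat K}$ and $D_K$ outside $U$. If $D_K(y)\le t_K$, a $K$-optimal path to $y$ lies in $U$ except possibly for its endpoint. Then (i) gives $D_{\hat K}(y)\le D_K(y)+C\eta$. In particular, $\hat t\le t_K+C\eta$.

An optimal route contains a point at distance $s-h$ from $\partial\Omega$, and this point is outside $U$. Hence $t_K\le u_K-K_-(s-h)$, and since $h\le C\eta$,
$$\hat t\le u_K-K_-s+C\eta. \tag{4}$$
At termination we also have $u_K\le\hat t+K_+s$. Thus $t_K>u_K-2K_+s$, which proves (ii).

While the true $K$ is consistent, (i) and (4) bound the expected duration of the next probe by $Ne^{\lambda\hat t}\le CN\lambda^{-K_-A}/p_K$. Otherwise that duration is at most $Ne^{C\lambda}$, since the path has bounded length. Summing over probes gives at most $C\lambda^{\nu-K_-A}/p_K+C\lambda^\nu e^{C\lambda-c\lambda^2}\le C\lambda^{-\beta-1}/p_K$. ∎

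All routes used by our algorithms have bounded length, so each succeeds with probability at least $e^{-C\lambda}$. Consequently, Alg-M and the event $K\notin V$ together contribute $O(\lambda^{-\beta-1})$ to $p_K\mathbb E_K\tau$ and to (2). From now on we assume that the true $K$ is in $V$.

### A.2 Alg-P

**Lemma 2.** *Let $f$ be the difference of two members of $V$, and let $\gamma$ be a candidate whose tail starts at $y$. Then $|f|\le3\eta$ on the head of $\gamma$. For $x,x'\in B(y,2S)$,*
$$|f(x)|\le C\rho^\beta,\qquad|f(x)-f(x')|\le C\rho^{\beta-\mu}|x-x'|^\mu. \tag{5}$$
*Moreover, $J_K(\gamma)\le u_K+C\rho^{1+\beta}$ for every $K\in V$.*

*Proof.* Suppose $\gamma$ is optimal for $K'\in V$. On its head, $D_{K'}\le u_{K'}-4K_+s$. So the $s$-neighborhood of the head lies in $\Sigma_{K'}\subset U$, where $|f|\le3\eta$ by Lemma 1(i).

By (1), $|T_yf|\le3\eta+2Ls^\beta\le Cs^\beta$ on $B(y,s)$. Equivalence of norms on polynomials of degree $k$ gives $\|\nabla^jf(y)\|\le Cs^{\beta-j}$ for $j\le k$. Taylor expansion of $f$ yields the first bound in (5). The second is the Hölder condition if $k=0$, and follows by expanding $\nabla f$ if $k\ge1$.

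Since $\eta\le\rho^{1+\beta}$, the functionals $J_K$ and $J_{K'}$ differ by at most $C\rho^{1+\beta}$ on every candidate. Apply this to $\gamma$ and to a $K$-optimal route to obtain the last claim. ∎

Alg-P thus gives $\mathcal R\le C\lambda^{-\beta-1}+\exp(C\lambda\rho^{1+\beta})$. Since $\lambda\rho^{1+\beta}\ge\lambda^{-\beta}$, this proves $\log\mathcal R\le C\lambda\rho^{1+\beta}$.

### A.3 Alg-T

Here $\rho=\lambda^{-1}\log\lambda$. Put $\delta=\lambda\rho^{1+\beta}$. By Lemma 2, an episode on any candidate adds at most $C\delta p_K$ to the sum in (2).

*Cost of the additional probes.* The set $Z$ is within distance $S$ of the boundary of a convex body, so $|Z_0|\le C\lambda^dS\le C\lambda^{d-1}\log\lambda$. The cost of reaching $z\in Z_0$ along its candidate is at most $u_K+C\rho^{1+\beta}-K_-w$. So $z$ is reached with probability at least $c\,p_K\lambda^{d-1+2\beta+\varepsilon}$. These probes take at most $C\lambda^{-\varepsilon}\log^3\lambda/p_K$ episodes in expectation, and contribute $o(\delta)$ to (2).

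By (3), all their outputs are accurate to $\lambda^{-\beta}$ with probability $1-o(1)$. Repeating a final route $\gamma$ contributes at most $e^{\lambda(J_K(\gamma)-u_K)}-1$ to (2). This is $O(\delta)$ for every candidate, so the inaccurate case contributes $o(\delta)$.

*Accuracy of $\tilde J$.* Suppose the outputs are accurate, and let $f=K'-K$. Its average on each probed arc is at most $2\lambda^{-\beta}=o(\rho^\beta)$ in absolute value. By (5) and $\lambda\rho\to\infty$, we have $f=o(\rho^\beta)$ uniformly on $Z$.

Fix a candidate and shift its time so that $\gamma(0)=z$ has remaining length $w$. We claim that $T_zf(\gamma(t))=o(\rho^\beta)$ for $0\le t\le w$. This is immediate if $k=0$.

If $k\ge1$, define the polynomial $P(t)=T_zf(z+t\gamma'(0))$. By (1) and (5), $T_zf=O(\rho^\beta)$ on $B(z,S)$, so its gradient there is $O(\rho^{\beta-1})$. Candidates have bounded curvature by Lemma 3 below. Hence
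$$T_zf(\gamma(t))=P(t)+O(\rho^{\beta+1}),\qquad-\rho\le t\le w .$$
Fix $\zeta\in(0,1)$. For $t\in[-\zeta\rho,0]$ we have $\gamma(t)\in Z$, so (1) gives $|P(t)|\le o(\rho^\beta)+2L(\zeta\rho)^\beta$. Since $\deg P\le k$, it follows that $|P|\le C\zeta^{-k}(o(1)+\zeta^\beta)\rho^\beta$ on $[0,w]$. As $\beta>k$ and $\zeta$ is arbitrary, the claim follows.

The only remaining error in $\tilde J$ is the Taylor remainder of $K$ after $z$. By (1), uniformly over candidates,
$$|\tilde J(\gamma)-J_K(\gamma)|\le\frac{Lw^{1+\beta}}{1+\beta}+o(\rho^{1+\beta}).$$
A $K$-optimal route is itself a candidate, so the selected route satisfies
$$\lambda\bigl(J_K(\gamma)-u_K\bigr)\le\frac{2L\lambda w^{1+\beta}}{1+\beta}+o(\delta).$$
Using (2) and then letting $\varepsilon\to0$ proves the upper bound in Theorem 1.

### A.4 Alg-L

The next lemma is known. For $\beta\le1$ it is due to Lytchak and Yaman (2006). We include a proof to show that the constants are uniform over $\mathcal K$.

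**Lemma 3.** *On every optimal route, the derivatives of integer orders $1\le j<\sigma$ are bounded by $C$. The highest of them is $(\sigma-j)$-Hölder with constant $C$.*

*Proof.* Consider a subarc over a time interval $I$ of length $l$. Let $\bar\gamma$ parametrize its chord affinely over $I$, let $l'$ be the chord length, and put $v=\max_I|\gamma-\bar\gamma|$. Optimality gives $\int_IK(\gamma)\le(l'/l)\int_IK(\bar\gamma)$, so $K_-(l-l')\le L_0lv^\mu$. Therefore
$$\frac{v^2}{l}\le\int_I|\gamma'-\bar\gamma'|^2=l-\frac{l'^2}{l}\le Clv^\mu .$$
Thus $v\le Cl^{2/(2-\mu)}$, and the root-mean-square deviation of $\gamma'$ from its mean on $I$ is at most $Cl^{\mu/(2-\mu)}$.

Campanato's (1963) criterion states that a bound $Cl^{a}$ of this kind on all subintervals, with $0<a\le1$, implies $a$-Hölder continuity with a comparable constant. This settles $\beta\le1$. For $\beta>1$, differentiate the Euler–Lagrange equation $(K(\gamma)\gamma')'=\nabla K(\gamma)$ repeatedly. ∎

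**Lemma 4.** *Let $S\le C$. Then $\log|\Gamma|\le C(\log\lambda+S/\ell)$. If $\gamma$ is a terminal arc of length at most $S$ of a $K$-optimal route, and $\tilde\gamma\in\Gamma$ has the same code, then*
$$\lambda J_K(\tilde\gamma)\le\lambda J_K(\gamma)+C(1+S/\ell).$$

*Proof.* There are at most $\lambda^C$ choices for the length, the endpoints, the number of sampled times, and the data at time $0$. By Lemma 3 and Taylor's formula, the data at one time determine each $\gamma^{(j)}$ at the next time to within $C\ell^{\sigma-j}$. Each step therefore has at most $C$ choices, which bounds $|\Gamma|$.

On the common time interval, let $\Delta=\tilde\gamma-\gamma$. Then $|\Delta|\le C\ell^\sigma$ and $|\Delta'|\le C\ell^{\sigma-1}$, and $|\Delta|\le C/\lambda$ at both ends. Also,
$$J_K(\tilde\gamma)-J_K(\gamma)=\int\bigl[K(\gamma+\Delta)-K(\gamma)\bigr]+O(1/\lambda).$$
If $\beta\le1$, the integral is at most $CS\ell^{\sigma\beta}=CS\ell^{2\sigma-2}$.

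If $\beta>1$, it equals $\int\nabla K(\gamma)\cdot\Delta+O(S\ell^{2\sigma-2})$, because $\sigma\min(\beta,2)\ge2\sigma-2$. Both arcs have unit speed, so $\gamma'\cdot\Delta'=-|\Delta'|^2/2$. The Euler–Lagrange equation then gives
$$\int\nabla K(\gamma)\cdot\Delta=O(1/\lambda)+\tfrac12\int K(\gamma)|\Delta'|^2\le C/\lambda+CS\ell^{2\sigma-2}.$$
In both cases we conclude using $\lambda\ell^{2\sigma-2}=1/\ell$. ∎

Apply Lemma 4 to the tail of a $K$-optimal route, starting at $y$. The arc $\tilde\gamma$ starts within $C/\lambda$ of $y$, hence in $\Sigma_K$. By Lemma 1, Alg-L reaches that point at true cost at most $D_K(y)+C/\lambda$. Each episode therefore succeeds with probability at least $p_K|\Gamma|^{-1}e^{-C(1+S/\ell)}$. This gives $\log\mathcal R\le C(\log\lambda+\rho\lambda^\theta)$.

Finally, suppose $S\ge\operatorname{dist}(x_0,\partial\Omega)$. Then $\rho\ge c$, and the minimum in Theorem 2 is of order $\lambda^\theta$. Skip Alg-M and run Alg-L with $\hat K\equiv K_+$, replacing $S$ by a constant bound on the lengths of optimal routes. Lemma 4, applied to a whole optimal route, gives $\log\mathcal R\le C\lambda^\theta$. This completes the upper bounds in Theorem 2.

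## B PROOF OF LOWER BOUNDS

We may restrict attention to policies with $\mathbb E_K\tau<\infty$ for all $K\in\mathcal K$. We extend them arbitrarily after $\tau$. A subscript $j$ refers to the intensity $K_j$.

### B.1 Example 1

Constants in this subsection may depend on $\varepsilon$.

*Membership in $\mathcal K$.* To construct $\psi$, integrate $c_\beta\min(t,2-t)_+^\alpha$ from $0$ a total of $k$ times. For $t\ge2$, the result is zero or a polynomial of degree less than $k$. Cutting it off smoothly on $[R,2R]$ changes the seminorm by $O(R^{k-1-\beta})$, which is small for large $R$.

The derivatives of $K_j$ of orders $1,\dots,k$ tend to zero, and $K_-\le K_j\le K_+$. For the seminorm, substitute $x=wz$ and divide by $w^\beta$, which leaves it unchanged. The square bracket becomes a function $\Phi(z)$ with $|\Phi|\le1$ and derivatives $o(1)$. The $k$-th derivative of $\psi(|z|-1/w+1)\Phi(z)$ is
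$$\psi^{(k)}(|z|-1/w+1)\,\Phi(z)\,(z/|z|)^{\otimes k}$$
plus terms whose supremum and Lipschitz norms are $o(1)$. On the support, $\Phi(z)(z/|z|)^{\otimes k}$ has norm at most $1$ and Lipschitz constant $o(1)$. Hence $[\nabla^kK_j]_\alpha\le(1-\varepsilon^2+o(1))c_\beta L$, and $K_j\in\mathcal K$. The same holds for $K_0$.

*Regret of a wrong exit.* Put $g=(1-\varepsilon)Lw^{1+\beta}/(1+\beta)$. Since $K_0$ is radial, $u_0=\kappa+g$. The radius to $\omega_j$ shows that $u_j\le\kappa-g$ for $j\ge1$.

Say that a route *finds* $j$ if $J_j(\gamma)<\kappa+g$. Such a route must enter $H_j=B(\omega_j,b)\cap\{|x|>1-w\}$, having already paid at least $\kappa(1-w)$. Its remaining length is then at most $(\kappa w+g)/K_-\le2w$, so it ends within $2b$ of $\omega_j$. Thus a route finds at most one $j$.

Under $K_j$, a route that does not find $j$ adds at least $p_0(e^{2\lambda g}-1)\ge2\lambda gp_0$ to the sum in (2). Let $M=\lceil\log(1/\varepsilon)/p_0\rceil$, and let $X_j$ count such episodes up to $\min(\tau,M)$. Since $\mathbb P_0(\tau>t)\ge(1-p_0)^t$,
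$$\frac1n\sum_{j=1}^n\mathbb E_0X_j\ge\Bigl(1-\frac1n\Bigr)\mathbb E_0\min(\tau,M)\ge\Bigl(1-\frac1n\Bigr)\frac{1-\varepsilon}{p_0}. \tag{6}$$

*Information.* For a fixed route, the Kullback–Leibler divergence of the observation under $K_0$ from that under $K_j$ is
$$\lambda\,\mathbb E_0\int\Bigl(K_0\log\frac{K_0}{K_j}-K_0+K_j\Bigr)(\gamma(t))\,dt\le C\lambda w^{2\beta}\,\mathbb E_0[\text{time spent in }H_j].$$
The integral runs until capture or escape.

The sets $H_j$ are disjoint. E reaches $|x|=1-w$ with probability at most $e^{-\lambda\kappa(1-w)}\le Cp_0\lambda^{d-1+2\beta-\varepsilon}$. It then survives for expected time at most $1/(\lambda K_-)$. By the chain rule, the divergence for $M$ episodes, averaged over $j$, is at most
$$CMp_0\,b^{d-1}w^{2\beta}\lambda^{d-1+2\beta-\varepsilon}=o(1).$$
Since $0\le X_j\le M$, Pinsker's and Jensen's inequalities let us replace $\mathbb E_0X_j$ by $\mathbb E_jX_j$ in (6) with an error $o(M)$. Then (2) gives
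$$\mathcal R(\lambda,0)-1\ge2\lambda g\,(1-\varepsilon-o(1)).$$
Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

### B.2 Examples 2 and 3

If $r\le\lambda^{-1}\log\lambda$, the lower bound in Theorem 2 follows from Theorem 1 and $\mathcal R(\lambda,r)\ge\mathcal R(\lambda,0)$. So assume $r>\lambda^{-1}\log\lambda$, which gives $\rho\le2r$.

*A common coupling.* In both examples, every intensity equals $\kappa$ on $|x|\le1-w$. Run the policy in a reference environment with intensity $\lambda\kappa$, in which every Evader reaching $|x|=1-w$ is captured there without a report.

Couple this run with the run under $K_j$. The observations agree until an Evader reaches $|x|=1-w$ and then either escapes or returns to $|x|=1-r$. A return requires total cost at least $\kappa(1-w)+\kappa(r-w)=\kappa(1+r/2)$. Suppose every route satisfies
$$\operatorname*{avg}_j\,e^{-\lambda J_j(\gamma)}+e^{-\lambda\kappa(1+r/2)}\le\bar p\le\tfrac18, \tag{7}$$
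and put $M=\lfloor1/(4\bar p)\rfloor\ge1/(8\bar p)$. The reference routes do not depend on $j$. By a union bound, for uniformly random $j$ the two runs agree for $M$ episodes with probability at least $3/4$. On this event, $\tau>M$.

*The case $r\lambda^\theta\le\log\lambda$.* Use Example 2. For small $c_0$, we have $K_j\in\mathcal K$ and $K_j\ge\kappa/2$. Also $\log n\ge c\log\lambda$. Put $p_0=e^{-\lambda\kappa}$. By symmetry, all $p_j$ equal $e^Gp_0$ for a single $G$. The radius to $\omega_j$ shows that $G\ge c\lambda r^{1+\beta}$.

Say that a route finds $j$ if $J_j(\gamma)<\kappa$. Such a route enters $B(\omega_j,w)$ and then travels at most $2w$, so it finds at most one $j$. Thus (7) holds with $\bar p=p_0(2+e^G/n)$.

For all but at most one $j$, at least half of the first $M$ reference routes do not find $j$. So with probability at least $3/4-1/n\ge1/2$, the sum in (2) has at least $M/2$ terms of size at least $p_0(e^G-1)$. With $G'=\min(G,\log n)$,
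$$\mathcal R-1\ge\frac{e^G-1}{32(2+e^G/n)}\ge\frac{e^{G'}-1}{96}.$$
Concavity of the logarithm gives $\log\mathcal R\ge G'/96\ge c\min(\lambda\rho^{1+\beta},\log\lambda)$. This is the required bound, since $\rho\lambda^\theta\le2\log\lambda$.

*The case $r\lambda^\theta>\log\lambda$.* Use Example 3, where $m\ge cr\lambda^\theta$. Write $v_\xi=|x|+\Psi$ and let $\partial_{\rm rad}$ denote the radial derivative. Then $|\nabla v_\xi|^2-1=2\partial_{\rm rad}\Psi+|\nabla\Psi|^2$. Since the $\xi_i$ are angular and $b\le\ell$,
$$\|\nabla^j(K_\xi-\kappa)\|\le C\Bigl(\frac a\ell+\frac{a^2}{b^2}\Bigr)b^{-j}\le Cc_0b^{\beta-j},\qquad0\le j\le k+1 .$$
For $\beta\le1$, the last step uses $\sigma\beta=2\sigma-2$. Hence $K_\xi\in\mathcal K$ for small $c_0$.

Let $\mathbf n_\xi=\nabla v_\xi/|\nabla v_\xi|$. Along any route $v_\xi$ goes from $0$ to $1$, so
$$J_\xi(\gamma)=\kappa+\frac\kappa2\int|\nabla v_\xi(\gamma)|\,|\gamma'-\mathbf n_\xi(\gamma)|^2\,dt. \tag{8}$$
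The integral vanishes on gradient lines of $v_\xi$, so $u_\xi=\kappa$.

Fix a route. Let $Q_i(\xi_i)$ be the part of the second term in (8) collected in the middle half of shell $i$. It depends on $\xi$ only through $\xi_i$, and the route spends time at least $\ell/2$ there.

In this region $\nabla v_\xi=x/|x|+a\nabla\xi_i$, where $\nabla\xi_i\perp x$ and $a|\nabla\xi_i|\le1$. The directions $\mathbf n_\pm$ for the two choices $\pm\xi_i$ therefore satisfy
$$|\gamma'-\mathbf n_+|^2+|\gamma'-\mathbf n_-|^2\ge\tfrac12|\mathbf n_+-\mathbf n_-|^2\ge a^2|\nabla\xi_i|^2 .$$
The sum of $|\nabla\xi_i|^2$ over all $4d$ choices is $2(d-1)/(b|x|)^2$. It follows that
$$\sum_{\xi_i}Q_i(\xi_i)\ge c\,\ell a^2/b^2\ge c\,\ell^{2\sigma-1}=c/\lambda .$$
So the average of $e^{-\lambda Q_i}$ over $\xi_i$ is at most $e^{-c_1}$, for a constant $c_1>0$. Choosing the $\xi_i$ independently and uniformly gives
$$\operatorname*{avg}_\xi\,e^{-\lambda J_\xi(\gamma)}\le e^{-\lambda\kappa-c_1m}.$$
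Since $\theta<1$, we have $\lambda\kappa r/2\ge c_1m$. Thus (7) holds with $\bar p=2e^{-\lambda\kappa-c_1m}$, and $\mathcal R\ge\frac34Me^{-\lambda\kappa}\ge ce^{c_1m}$. Hence $\log\mathcal R\ge c\,r\lambda^\theta\ge c(\log\lambda+\rho\lambda^\theta)/3$.

*A general domain with $r=r_\Omega$.* Put $x_0=0$ and $R=\operatorname{dist}(0,\partial\Omega)$. Place $m\ge c/\ell$ shells of Example 3 in $3R/4\le|x|\le R$. Then (8) holds as a lower bound, with first term $\kappa R$. Following $-\nabla v_\xi$ from a nearest boundary point back to $0$ shows that $u_\xi=\kappa R$.

No site is reported, so until the first escape the routes do not depend on $\xi$. The same averaging and union bound give $\log\mathcal R\ge c\lambda^\theta$. This completes the proof of Theorem 2. ∎
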